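\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amssymb,mathtools,amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ed}{\mathbb{E}_{\diamond}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\Qc}{\mathsf{Q}}
\newcommand{\CRC}{\mathrm{CR}_{\mathsf C}}
\newcommand{\CRQ}{\mathrm{CR}_{\mathsf Q}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Quantum Advantage in Common Randomness Generation with Every Full-Support Classical Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
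\maketitle

\begin{abstract}
Alice and Bob hold samples of a classical source, share no entanglement, and want to agree on a long random string with vanishing error.
We prove that for every finite source that has full support and is not a product, two-way quantum communication achieves a strictly lower cost per output bit than classical communication with any number of rounds.
For these sources it also raises the common randomness capacity at every positive communication rate $R$ at which the classical capacity is below the trivial bound $R+I(X;Y)$.
The gap can be almost maximal: some sources need $1-\eps$ bits, but only $\eps$ qubits, per output bit.

For $\rho$-correlated bits with $0<\rho<1$, the optimal classical cost is $1-\rho^2$.
We show that a small rate $\delta$ of quantum feedback lowers it by $\Omega(\sqrt{\delta/\ln(1/\delta)})$.
We also prove a lower bound for arbitrary interactive quantum protocols, which determines the quantum cost to be $1-\rho^2-(1+o(1))\rho^2/\ln(1/\rho)$ as $\rho\to0$.
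As an application, two-way communication improves on the protocol of Dong and Yao for isotropic states for every $0<\rho<1$.
\end{abstract}

\section{Introduction}

In \textit{common randomness} (CR) generation, two parties observe correlated data and communicate in order to output the same random string.
The problem goes back to Maurer~\cite{Mau93} and to Ahlswede and Csisz\'ar~\cite{AC98}, and is surveyed in~\cite{STW20}.
Its basic example is well understood.
Given unlimited pairs of $\rho$-correlated bits, $k$ bits of CR cost $(1-\rho^2)k+o(k)$ bits of communication~\cite{AC98,GR16}, and interaction does not reduce this cost~\cite{LCV17,HLPS19}.

Dong and Yao~\cite{DY23} asked how quantum resources change the picture.
They replaced the correlated bits by isotropic states, which are depolarized EPR pairs, and studied one-way protocols.
With classical messages the cost stays at $1-\rho^2$ per output bit.
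With quantum messages it drops once the states are entangled enough for superdense coding.
They left two-way communication open.

Their advantage comes from the entanglement in the source, and there are good reasons to think that such entanglement is needed.
Without it, $c$ qubits convey at most $c$ bits, even interactively~\cite{NS06}, and a one-way quantum CR protocol can be replaced by a classical one of the same rate (Remark~\ref{rem:oneway}).
We show that it is not needed.
We take a classical source and compare two models, both with unlimited rounds and without shared randomness or entanglement:
\begin{itemize}
\item (Classical Communication) The parties exchange bits. The optimal number of bits per bit of CR is $\Cc(\mu)$.
\item (Quantum Communication) The parties exchange qubits. The optimal number of qubits per bit of CR, counting both directions, is $\Qc(\mu)$.
\end{itemize}
Here the number of samples of the source $\mu$ is unlimited, and the probability of disagreement must tend to zero.
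We also consider the CR capacity, where the output length and the communication are both measured per sample.

\subsection{Our results}

Our main result, proved in \cref{sec:quantum}, is that the quantum advantage is the rule.

\begin{theorem}[informal]
Let $\mu$ be a finite source that has full support and is not a product. Then $\Qc(\mu)<\Cc(\mu)$.
Moreover, at every communication rate $R>0$, the quantum CR capacity is strictly larger than the classical one, unless both equal $R+I(X;Y)$.
\end{theorem}

The proof gives no explicit bound on the gap. The gap can be almost as large as the range of the two quantities allows.

\begin{theorem}[informal]
For every $\eps>0$ there is a finite source of full support with $\Cc(\mu)\ge1-\eps$ and $\Qc(\mu)\le\eps$.
\end{theorem}

In \cref{sec:bits} we turn to the source $\mu_\rho$ of $\rho$-correlated bits.
Here each qubit of feedback can replace an unbounded number of bits.
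For weak correlation we find the size of the advantage, and two messages suffice to attain it.

\begin{theorem}[informal]
Fix $\rho\in(0,1)$. For small $\delta>0$ and large $k$, the parties can generate $k$ bits of CR from $\mu_\rho$ with $\delta k$ qubits from Bob followed by
$$\Big(1-\rho^2-\Omega_\rho\big(\sqrt{\delta/\ln(1/\delta)}\big)\Big)k$$
bits from Alice. Over all interactive quantum protocols,
$$\Qc(\mu_\rho)=1-\rho^2-(1+o(1))\frac{\rho^2}{\ln(1/\rho)}\qquad\text{as }\rho\to0.$$
\end{theorem}

We do not determine $\Qc(\mu_\rho)$ for fixed $\rho$. For the isotropic state $\Phi_\rho$ we obtain the following.

\begin{cor}[informal]
For every $\rho\in(0,1)$, two-way quantum communication generates CR from $\Phi_\rho$ at a strictly lower cost than the superdense coding protocol of~\cite{DY23}.
For $0<\rho\le1/3$, where $\Phi_\rho$ is separable, it beats every one-way quantum protocol.
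As $\rho\to0$, the two-way cost is $1-\Theta(\rho^2)$.
\end{cor}

\subsection{Related work}

Ahlswede and Csisz\'ar~\cite{AC98} found the CR capacity for one and two messages.
Interactive classical protocols were characterized through information costs by Tyagi~\cite{Tya13}, Liu, Cuff and Verd\'u~\cite{LCV17}, and Ghazi and Jayram~\cite{GJ18}.
The setting with unlimited samples was studied by Canonne, Guruswami, Meka and Sudan~\cite{CGMS17} and by Guruswami and Radhakrishnan~\cite{GR16}.

Work on the quantum side has concerned quantum sources or noisy quantum channels.
Devetak and Winter~\cite{DW04} treated one-way distillation of CR from bipartite states, and Garc\'ia-Patr\'on, Matthews and Winter~\cite{GMW16} treated randomness distribution over channels.
Since~\cite{DY23}, Kundu and Lalonde~\cite{KL26} have proved a linear two-way classical lower bound for distilling EPR pairs from very noisy ones.
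Wilde~\cite{Wil26} has shown that two classical messages extract more net randomness per copy of an isotropic state than one.
Guha et al.~\cite{Guh21} found a quantum advantage in a different, single-shot task of producing shared randomness with systems of bounded dimension.
We are not aware of an earlier separation between qubits and bits for the rate of CR generation from a classical source.

Our large-gap example rests on the familiar speedup for distributed search~\cite{BCW98}. The main theorem uses a different mechanism, which works already for binary alphabets.
Its closest classical analogue is the infinite-slope benefit of cooperation in multiple access channels, found by Noorzad, Effros and Langberg~\cite{NEL18}. There too, a first-order gain is bought at an essentially second-order price.

\subsection{Techniques}

In a classical protocol, Alice's next message is independent of Bob's input, given her input and the transcript.
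One qubit relaxes this constraint cheaply.
Bob sends a pure state at an angle $O(b)$ from $\ket0$ that depends on his input. After Schumacher compression this costs $O(b^2\ln(1/b))$.
Alice draws the randomness for her message by measuring this qubit, so the distribution of her message depends on Bob's input at order $b$.
Her randomness now comes from measuring an almost fixed pure state, so nearly all of it can be compressed away, just as private coins can.
That step is a form of Winter's measurement compression~\cite{Win04}. We derive it by random hashing, in the spirit of~\cite{BRW14,YAG14}.

For a general source, near-optimal classical protocols are not known explicitly and may need more and more rounds.
We show that a single qubit in each direction can perturb the whole transcript, at a cost that does not depend on the number of rounds.
H\"older's inequality and the rectangle property then show that no nontrivial limit of classical protocols is a stationary point of the cost.

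The lower bound starts from Touchette's quantum information cost and its direct sum property~\cite{Tou15,LT17}.
We write this cost as an integral of increments of monotone Fisher metrics~\cite{Pet96}, and express each metric through an orthogonal projection.
A cross term of these projections, which vanishes in classical protocols, measures the joint dependence of the output on the two inputs. We bound the cost of creating it.

\section{Preliminaries}

Logarithms are natural, and a message of dimension $d$ has length $\ln d$. The ratios we study do not depend on this unit.
We put $\eta(z)=z\ln z$ and
$$\varphi(a)=\tfrac12\big(\eta(1+a)+\eta(1-a)\big)=\frac{a^2}{2}+\frac{a^4}{12}+\cdots,$$
a series with nonnegative coefficients. The binary entropy is $h_2$.

A \textit{source} is a distribution $\mu$ of a pair $(X,Y)$ on a finite set $\mathcal X\times\mathcal Y$.
It has \textit{full support} if $\mu(x,y)>0$ for all $x,y$.
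Its \textit{maximal correlation} $\varrho(\mu)$ is the largest correlation coefficient between a function of $X$ and a function of $Y$. It lies in $(0,1)$ if $\mu$ has full support and is not a product.
We write $\mu_\rho(x,y)=(1+\rho xy)/4$ for $x,y\in\{\pm1\}$.

\subsection{CR Protocols}

Alice receives $X^n$ and Bob receives $Y^n$, distributed as $\mu^{\otimes n}$.
They use private randomness, exchange finitely many messages of fixed lengths with total length $c$, and output $K_A$ and $K_B$.
A sequence of protocols is \textit{good} if $\Pr[K_A\ne K_B]\to0$ and $H_{\min}(K_A)\ge k$, where $k\to\infty$.

\begin{definition}
The costs $\Cc(\mu)$ and $\Qc(\mu)$ are the infima of $\limsup c/k$ over good sequences of classical and quantum protocols respectively, with $n$ unrestricted.
For $R>0$, the capacities $\CRC(R)$ and $\CRQ(R)$ are the corresponding suprema of $\liminf k/n$ over good sequences indexed by $n$ with $\limsup c/n\le R$.
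\end{definition}

For lower bounds we first \textit{close} the protocol.
Merge the values of $K_A$ into classes of probability between $e^{-k}$ and $3e^{-k}$, and let $K$ be the class of $K_A$.
Then $k-\ln3\le H(K)\le k$, and Fano's inequality gives $H(K|K_B)=o(k)$.
Now let Alice send a copy of $K$ as an extra last message, which is not counted in $c$.

\subsection{Information Costs}

For a random variable $\Pi$ that is jointly distributed with the inputs $X,Y$, put
\begin{align*}
T&=I(\Pi;XY), & L&=I(\Pi;X|Y)+I(\Pi;Y|X),\\
S&=I(\Pi;X)+I(\Pi;Y), & G&=I(X;Y)-I(X;Y|\Pi).
\end{align*}
Then $G=T-L=S-T$.
For a given source, these quantities depend only on the law of the posterior distribution of $(X,Y)$ given $\Pi$.
For a given channel from $(X,Y)$ to $\Pi$, both $T$ and $L$ are nonnegative and concave in the source.

Let $\Pi=(U_1,\dots,U_m)$ be a transcript. We write $Z_j$ for the input of the sender of $U_j$ and $Z_j'$ for the input of its receiver.
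In a classical protocol $U_j$ is drawn from a distribution that depends only on $Z_j$ and $\Pi_{<j}$. The chain rule then gives
\begin{equation}\label{eq:chain}
T=\sum_jI(U_j;Z_j|\Pi_{<j}),\qquad G=\sum_jI(U_j;Z'_j|\Pi_{<j}),\qquad L=\sum_jI(U_j;Z_j|Z_j'\Pi_{<j}).
\end{equation}
Classical protocols also have the \textit{rectangle property}
\begin{equation}\label{eq:rect}
P(\pi|x,y)=P_0(\pi)f_\pi(x)g_\pi(y).
\end{equation}
Here $P_0$ is the law of the transcript on independent uniform inputs, and $f_\pi,g_\pi\ge0$ have uniform average $1$.

\subsection{Quantum Information Cost}

Consider a closed quantum protocol, and write $X,Y$ for the entire inputs.
Purify it, so that all local operations are isometries controlled by the local input.
After message $j$ the parties hold a pure state $\psi^j_{xy}$ on registers $A_jB_j$. The initial state is a product state, and in the final state $\psi^m_{xy}$ both parties hold a copy of $K$.
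Put $a_j=H(A_j|X)$ and $b_j=H(B_j|Y)$. Let $\epsilon_j=1$ if Alice sends message $j$ and $\epsilon_j=-1$ otherwise. Define
\begin{equation}\label{eq:V}
V=\sum_{j=1}^m\epsilon_j\big[(b_j-a_j)-(b_{j-1}-a_{j-1})\big].
\end{equation}
This is twice the quantum information cost of~\cite{Tou15}. For closed quantum protocols, $T,L,S,G$ refer to $\Pi=K$.

\begin{lemma}\label{lem:qic}
Every closed quantum protocol satisfies $V\ge L$. Along a good sequence,
\begin{equation}\label{eq:qic}
c+o(k)\ge H(K)-\tfrac12(S-V)\ge H(K)-G.
\end{equation}
In particular $\CRQ(R)\le R+I(X;Y)_\mu$.
Moreover, if a closed protocol is run on one sample of $\mu_\rho$, and the subscript $0$ denotes values under $\mu_0$, then
\begin{equation}\label{eq:prior}
V-L\ge(1-\rho)(V_0-L_0),\qquad L\ge(1-\rho)L_0.
\end{equation}
\end{lemma}

\begin{proof}
By purity, $b_j-a_j=I(X;B_j|Y)-I(Y;A_j|X)$.
A message of Alice cannot decrease the first term or increase the second, and the reverse holds for Bob.
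So $V$ is the sum of the total variations of these two sequences, which start at $0$.
Hence $V-L$ is twice the sum of all their decreases, plus $I(X;B_m|Y)-I(X;K|Y)$, plus the symmetric term for Alice.

Conditioned on one input, each of these terms is the loss of Holevo information about the other input under a channel $\Lambda$.
Such a loss is nonnegative. It is also concave in the prior, since $\omega\mapsto H(\omega)-H(\Lambda(\omega))$ is a conditional entropy of a dilation of $\Lambda$.
This gives $V\ge L$. It also gives the first part of \eqref{eq:prior}, because each conditional distribution of $\mu_\rho$ is a mixture that contains the uniform one with weight $1-\rho$.
The second part follows from the concavity of $L$.

Next, the receiver's entropy, $a_j$ or $b_j$, grows by at most the length of message $j$. For the closing message it grows by at most $H(K|K_B)=o(k)$.
By \eqref{eq:V}, these increments sum to $(V+a_m+b_m)/2$.
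Both final reduced states are block diagonal in $K$, so
$$a_m+b_m\ge H(K|X)+H(K|Y)=2H(K)-S.$$
Together with $S-L=2G$ this proves \eqref{eq:qic}. Finally, $G\le nI(X;Y)_\mu$ on $n$ samples.
\end{proof}

\section{Classical Correlation and Classical Communication}

We begin with the classical benchmark. It is known~\cite{Tya13,LCV17,GJ18}, and we include a proof for our definitions.
Let $\Gamma(R)$ be the supremum of $G$ over classical protocols on one sample with $L\le R$.
By time sharing $\Gamma$ is concave. It equals $I(X;Y)$ for $R\ge H(X|Y)$, since Alice can announce $X$.

\begin{theorem}\label{thm:classical}
We have $\CRC(R)=R+\Gamma(R)$ for $R>0$. Also $\Cc(\mu)=\inf L/T$, where the infimum is over classical protocols on one sample with $T>0$.
\end{theorem}

\begin{proof}
Achievability is the case $q=0$ of Lemma~\ref{lem:coding} below, with any unused rate spent on sending private random bits.

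For the converse, close a protocol on $n$ samples, and let $L_n,S_n,G_n$ be the costs of its transcript $\Pi$.
Put $c'=\sum_jH(U_j|Z_j'\Pi_{<j})\le c+o(k)$. By \eqref{eq:chain},
$$L_n\le c',\qquad H(K)\le H(\Pi)=c'+G_n.$$
Define a protocol on one sample as follows. Alice draws a uniform $i\in[n]$ and a sample of $(X^{<i},Y^{>i})$, and announces them.
The parties put their inputs in position $i$, sample their missing coordinates privately, and run $\Pi$. Independence of the coordinates gives
$$I(\Pi;X_i|X^{<i}Y^{\ge i})\le I(\Pi;X_i|X^{<i}Y^n),\qquad I(\Pi;X_i|X^{<i}Y^{>i})\ge I(\Pi;X_i|X^{<i}),$$
and likewise for $Y_i$. So the new protocol has $nL\le L_n$ and $nS\ge S_n$, and therefore $nG\ge G_n$.
We obtain $nL\le c'$ and $H(K)\le c'+nG$, which imply both converses.
\end{proof}

\section{Classical Correlation and Quantum Communication}\label{sec:quantum}

This section proves the following two theorems.

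\begin{theorem}\label{thm:main}
Let $\mu$ be a finite source that has full support and is not a product. Then:
\begin{enumerate}
\item $\Qc(\mu)<\Cc(\mu)$.
\item For every $R>0$, either $\CRQ(R)>\CRC(R)$, or both are equal to $R+I(X;Y)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:gap}
There are finite sources $\mu^{(N)}$ of full support with
$$\Cc(\mu^{(N)})\ge1-O(N^{-1/4}),\qquad\Qc(\mu^{(N)})=O(N^{-1/4}\ln N).$$
\end{theorem}

\subsection{A coding lemma}

\begin{definition}
A \textit{one-qubit protocol} runs on one sample and has three phases.
First, the parties run a classical protocol with transcript $\Pi_0$.
Second, each sends the other one qubit, in a pure state determined by the sender's input and $\Pi_0$. Alice receives $Q_A$ and Bob receives $Q_B$.
Third, they exchange further classical messages. Each is the outcome of a measurement on the qubit held by its sender, with one Kraus operator per outcome, chosen according to the sender's input and the transcript so far.

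The costs $T,L,S,G$ refer to the whole classical transcript $\Pi$. The \textit{quantum cost} is $q=H(Q_A|\Pi_0)+H(Q_B|\Pi_0)$, evaluated when the qubits are sent.
\end{definition}

Classical messages are the special case in which the Kraus operators are multiples of the identity.

\begin{lemma}\label{lem:coding}
Fix a one-qubit protocol and $\eps>0$. For large $n$ there is a protocol on $n$ samples, with the same pattern of messages and with disagreement probability $o(1)$, that has
\begin{itemize}
\item quantum communication at most $n(q+\eps)$,
\item classical communication at most $n(L+q+\eps)$, and
\item output min-entropy at least $n(T+q-\eps)$.
\end{itemize}
In particular, if $T>0$, then
\begin{equation}\label{eq:ratio}
\Qc(\mu)\le\frac{L+2q}{T+q}=1-\frac{G-q}{T+q}.
\end{equation}
\end{lemma}

\begin{proof}
Call $n$ independent runs of the given protocol the \textit{ideal experiment}.
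We simulate it using shared random seeds and then fix the seeds. The parties output the simulated transcript. Constant multiples of $\eps$ are absorbed into $\eps$ at the end.

\textit{Rates.}
Let $E_j$ purify the state $(Z_j,\Pi_{<j},Q)$ of the sender just before message $j$, where $Q$ is her qubit. In the first phase $Q$ is trivial. Let $Q'$ be the qubit after the measurement.
For each outcome, the joint state of the sender and $E_j$ is again pure. Therefore
$$r_j:=H(U_j|E_j)=H(U_j|Z_j\Pi_{<j})-\chi_j,\qquad\chi_j=H(Q|Z_j\Pi_{<j})-H(Q'|Z_j\Pi_{\le j}).$$
The entropy of Alice's qubit, given $X$ and the transcript, is nonnegative and does not increase when Bob speaks. The same holds with the roles exchanged. So the $\chi_j$ telescope to give $\sum_j\chi_j\le q$.
The receiver's registers can be produced from $E_j$ by a channel, so
$$0\le r_j\le r_j':=H(U_j|Z_j'\Pi_{<j}).$$

\textit{Simulation.}
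The qubits are sent by Schumacher compression~\cite{Sch95}, after grouping the runs by the value of $\Pi_0$. This takes rate $q+\eps$ and has error $o(1)$.

For message $j$, draw two independent uniformly random functions $s_j$ and $m_j$ of $U_j^n$. Their ranges have sizes $\max\{1,\lfloor e^{n(r_j-\eps)}\rfloor\}$ and $\lceil e^{n(r_j'-r_j+2\eps)}\rceil$.
By privacy amplification against quantum side information~\cite{RK05,DW05}, the value $s_j(U_j^n)$ is on average $o(1)$-close to being uniform and independent of $E_j^n$.
By the Slepian--Wolf theorem~\cite{SW73}, the receiver can recover $U_j^n$ with error $o(1)$ from the two function values, his input and the past transcript.
Fix functions with both properties.

For a value $s$, consider the joint state of the sender and $E_j^n$ after the ideal measurement, conditioned on $s_j(U_j^n)=s$.
On average over uniform $s$, its marginal on $E_j^n$ is $o(1)$-close to the marginal before the measurement.
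By Uhlmann's theorem, the sender has a local channel, depending on $s$, that produces this conditional state with average error $o(1)$.
In the simulation she applies this channel to a shared uniform seed $s$ and sends only $m_j(U_j^n)$.
The earlier seeds are functions of the past transcript, so they too can be produced from $E_j^n$.
By induction on $j$, the simulation is $o(1)$-close to the ideal experiment, and both parties learn the transcript.

\textit{Fixing the seeds.}
Put $k=n\big(H(\Pi)-\sum_jr_j-\eps\big)$.
Call a transcript \textit{heavy} for a choice of seeds if, given these seeds, Alice outputs it with probability more than $e^{-k}$.
At most $e^{n(H(\Pi)-\eps)}$ transcripts are heavy for some choice. Such a set has probability $o(1)$ in the ideal experiment, and hence in the simulation.
So there is a choice of seeds for which disagreement and heavy outputs both have probability $o(1)$. Fix it.
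When her transcript is heavy, Alice outputs instead a uniform element of a disjoint set of size at least $e^k$. Her output then has min-entropy at least $k$.

\textit{Accounting.}
Put $T'=\sum_jI(U_j;Z_j|\Pi_{<j})\le T$. Then $H(\Pi)-\sum_jr_j\le T'+q\le T+q$.
This output rate exceeds the classical communication rate $\sum_j(r_j'-r_j)$ by
$$\sum_jI(U_j;Z_j'|\Pi_{<j})=S-T'\ge G.$$
So the classical rate is at most $L+q$. Alice pads it to $L+q$ with private random bits, which both parties append to their outputs. The output rate is then at least $L+q+G=T+q$.
\end{proof}

\subsection{Two messages}\label{sec:two}

As a warm-up we improve the classical protocol that is based on maximal correlation.
Let $\varrho=\varrho(\mu)\in(0,1)$. Choose $f(X)$ and $g(Y)$ of mean $0$ and variance $1$ with $\E[f|Y]=\varrho g$ and $\E[g|X]=\varrho f$.
Bob sends the qubit
$$\cos\frac{\beta g(y)}2\ket0+\sin\frac{\beta g(y)}2\ket1.$$
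Alice rotates it by a further angle $\alpha f(x)/2$, measures in the basis $(\ket0\pm\ket1)/\sqrt2$, and announces the sign $U$. Thus
\begin{equation}\label{eq:two}
P(u|x,y)=\frac{1+u\sin(\alpha f(x)+\beta g(y))}2.
\end{equation}

\begin{lemma}\label{lem:two}
Let $\alpha\to0$. For $\beta=0$ the protocol is classical and $L/T\to1-\varrho^2$. For $\beta=\alpha^2$,
$$T=\frac{\alpha^2}2+\varrho\alpha^3+O(\alpha^4),\qquad L=(1-\varrho^2)\frac{\alpha^2}2+O(\alpha^4),\qquad q=O\big(\alpha^4\ln(1/\alpha)\big).$$
Hence $\Qc(\mu)<1-\varrho^2$.
More precisely, for small $\delta$, it suffices to use quantum communication $\delta$ from Bob and classical communication $1-\varrho^2-\Omega_\mu(\sqrt{\delta/\ln(1/\delta)})$ from Alice, per unit of CR.
\end{lemma}

\begin{proof}
The bias in \eqref{eq:two} is $\alpha f+\beta g+O(\alpha^3)$, and $\varphi(a)=a^2/2+O(a^4)$. So, up to $O(\alpha^4)$,
$$T=\tfrac12(\alpha^2+2\varrho\alpha\beta+\beta^2),\qquad L=\tfrac12(1-\varrho^2)(\alpha^2+\beta^2).$$
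The average state of the qubit has weight $O(\beta^2)$ on $\ket1$, so $q\le h_2(O(\beta^2))$.
Now take $\beta=\alpha^2$ and apply Lemma~\ref{lem:coding}. Per unit of CR, the quantum communication is $O(\alpha^2\ln(1/\alpha))$ and the classical communication is $(1-\varrho^2)(1-2\varrho\alpha+o(\alpha))$.
Choose $\alpha$ to be a small multiple of $\sqrt{\delta/\ln(1/\delta)}$.
\end{proof}

\subsection{Improving an arbitrary protocol}

The next lemma is the heart of \cref{thm:main}. The gain $\gamma$ does not depend on the protocol or on its number of rounds.

\begin{lemma}\label{lem:improve}
Fix $\lambda\in(0,1)$, $\tau>0$, and a compact set $\mathcal K$ of full-support sources on $\mathcal X\times\mathcal Y$. There is $\gamma>0$ with the following property.
For every $\nu\in\mathcal K$ and every classical protocol on one sample of $\nu$ with $T\ge\tau$, there is a one-qubit protocol with an empty first phase whose costs satisfy
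$$L'+2q'-\lambda T'\le L-\lambda T-\gamma.$$
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of sources and protocols with $T\ge\tau$ whose best possible gains tend to $0$.

The pairs $(f_\pi,g_\pi)$ in \eqref{eq:rect} lie in a compact set.
Pass to a subsequence along which the sources converge to some $\nu\in\mathcal K$, and the law of $(f_\pi,g_\pi)$ under $P_0$ converges weakly to some $\mathfrak m$.
Summing \eqref{eq:rect} over $\pi$ gives
\begin{equation}\label{eq:partition}
\E_{\mathfrak m}[f(x)g(y)]=1\qquad\text{for all }x,y.
\end{equation}
For a source in $\mathcal K$, write
$$\tilde g(x)=\E[g(Y)|X=x],\qquad\tilde f(y)=\E[f(X)|Y=y],\qquad\ip fg=\E[f(X)g(Y)].$$
By full support, these are uniformly bounded above and away from $0$. Put
$$w(x,y)=(1-\lambda)\ln\big(f(x)g(y)\big)-\ln\tilde g(x)-\ln\tilde f(y)+\lambda\ln\ip fg.$$
Expanding the mutual informations in $L-\lambda T=(2-\lambda)T-S$ gives
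\begin{equation}\label{eq:lagr}
L-\lambda T=\E_{P_0}\,\phi(f_\pi,g_\pi),\qquad\phi(f,g)=\E\big[f(X)g(Y)w(X,Y)\big].
\end{equation}
The function $\phi$ is jointly continuous in $f$, $g$ and the source.
In the same way $T$ is the mean of a continuous function that vanishes at $f=g=1$. So $\mathfrak m$ is not concentrated at that point.

\medskip\noindent\textit{Case 1: with positive $\mathfrak m$-probability, $f$ or $g$ has a zero.}
Say that $f$ does. Let Alice replace her input by a uniform one with probability $t$. This is a classical protocol, and it changes $f$ into $f_t=(1-t)f+t$.
The function $\phi$ is $(1-\lambda)\E[\eta(f(X))\tilde g(X)]$ plus a term that is uniformly Lipschitz in $f$.
By convexity $\eta(f_t(x))\le\eta(f(x))+t$, while at a zero of $f$ the change in $\eta$ is $t\ln t$.
So $\E_{\mathfrak m}\phi$ changes by at most $O(t)-\Omega(t\ln(1/t))$, which is negative for a small fixed $t$.
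By continuity, all late protocols in the sequence gain a fixed amount. This is a contradiction.

\medskip\noindent\textit{Case 2: $f$ and $g$ are positive $\mathfrak m$-almost surely.}
We proceed in three steps.

\textit{Step 1: for some $(x_0,y_0)$, the value $w(x_0,y_0)$ is not $\mathfrak m$-almost surely constant.}
Suppose otherwise. Fixing $y$ and varying $x$, we find
$$\tilde g(x)=c(f,g)\,r(x)\,f(x)^{1-\lambda}$$
almost surely, with $c(f,g)>0$ and a deterministic function $r>0$.
Let $(f',g')$ be an independent copy of $(f,g)$. Then $\ip{f'}g=c(f,g)\,\E[rf'f^{1-\lambda}]$, and symmetrically.
H\"older's inequality with exponents $2-\lambda$ and $(2-\lambda)/(1-\lambda)$, applied twice, gives
$$\ip{f'}g\ip f{g'}\le\ip fg\ip{f'}{g'}.$$
Equality holds only if $f$ and $f'$ are proportional, that is, equal.
By \eqref{eq:partition}, both sides have expectation $1$. So $f$ is almost surely constant, and by symmetry so is $g$.
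Now \eqref{eq:partition} forces $f=g=1$, which we have excluded.

\textit{Step 2: a direction of descent.}
Take a late protocol in the sequence. For the rest of the proof, expectations are over its transcript on the input $(x_0,y_0)$, and $w$ stands for $w(x_0,y_0)$.
Put $h=-\arctan w$.
After multiplication by the density $f(x_0)g(y_0)$, each of $h$, $w$, $hw$ and $w^2$ is jointly continuous in $f$, $g$ and the source.
So $\E w^2=O(1)$, and by Step 1 there is a fixed $c_0>0$ with $\operatorname{Cov}(h,w)\le-2c_0$ for all late protocols.

Let $\xi_j$ be the increments of the martingale $\E[h|\Pi_{\le j}]$, and let $\sigma_j^2=\E[\xi_j^2|\Pi_{<j}]$.
Fix a large $B$. From the first $j$ with $\sum_{i\le j}\sigma_i^2>B$ onwards, replace $\xi_j$ and $\sigma_j$ by $0$. Also set them to $0$ on histories that are impossible on the input $(x_0,y_0)$.
The stopped sum $\Xi=\sum_j\xi_j$ has mean $0$ and satisfies $|\Xi|\le4$.
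By Markov's inequality, it differs from $h-\E h$ with probability $O(1/B)$. By Cauchy--Schwarz, we can therefore choose $B$, independently of the protocol, so that
\begin{equation}\label{eq:descent}
\E[\Xi w]\le-c_0.
\end{equation}

\textit{Step 3: moving in this direction with two qubits.}
Let $b>0$ be small and $\bar b=\sqrt{1-b^2}$.
Bob sends $\bar b\ket0+b\ket1$ if $y=y_0$, and $\ket0$ otherwise. Alice does the same with $x_0$.
If $x\ne x_0$, Alice then follows the original protocol.
If $x=x_0$, she keeps a budget $e$, which starts at $e_0=B+1$.
When the original protocol tells her to send $U_j=u$ with probability $p(u)$, she sets $e'=e-\sigma_j^2\ge1$ and measures her qubit with the Kraus operators
$$M_u=\sqrt{p(u)}\begin{pmatrix}1&\xi_j(u)/\sqrt e\\0&\sqrt{e'/e}\end{pmatrix}.$$
Her new budget is $e'$.
We have $\sum_uM_u^\dagger M_u=I$, because $\sum_up(u)\xi_j(u)=0$ and $\sum_up(u)\xi_j(u)^2=\sigma_j^2$. Bob acts symmetrically.

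Since $M_u\ket0=\sqrt{p(u)}\ket0$, the law of the transcript changes only on the input $(x_0,y_0)$.
Write $\Xi=\Xi_A+\Xi_B$, where $\Xi_A$ collects the increments of Alice's messages.
Apart from the factors $\sqrt{p(u)}$, the product of her Kraus operators has first row $(1,\Xi_A/\sqrt{e_0})$.
Put $z_A=b\,\Xi_A/\sqrt{e_0}$ and $z_B=b\,\Xi_B/\sqrt{e_0}$, so that $\E z_A^2,\E z_B^2\le b^2$.
On the input $(x_0,y_0)$, the probability of a transcript is multiplied by a factor
$$F\ge(\bar b+z_A)^2(\bar b+z_B)^2\ge2(\bar b+z_A)(\bar b+z_B)-1=1+s\Xi-2b^2+2z_Az_B,$$
where $s=2b\bar b/\sqrt{e_0}$.
The variable $F-1-s\Xi$ has mean $0$, and its negative part has mean at most $4b^2$. Hence $\E|F-1-s\Xi|\le8b^2$.

If the factor were exactly $1+s\Xi$, a Taylor expansion of $\eta$ in $(2-\lambda)T-S$ would show that $L-\lambda T$ changes by
$$s\Pr[X=x_0,Y=y_0]\,\E[\Xi w]+O(s^2).$$
The remainder is uniform because $\Xi$ is bounded.
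Passing from $1+s\Xi$ to $F$ moves the joint law of $(X,Y,\Pi)$ by $O(b^2)$ in total variation.
This changes $H(XY|\Pi)$, $H(X|\Pi)$ and $H(Y|\Pi)$ by $O(b^2\ln(1/b))$, with a constant that depends only on $|\mathcal X||\mathcal Y|$~\cite{AF04}.
Finally, $q'\le2h_2(b^2)$. With \eqref{eq:descent} we get
$$L'+2q'-\lambda T'\le L-\lambda T-\Omega(b)+O\big(b^2\ln(1/b)\big),$$
uniformly over all late protocols. A small fixed $b$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
We start with the second statement. By Lemma~\ref{lem:qic} and \cref{thm:classical}, we may assume $\Gamma(R)<I(X;Y)$. Suppose that $\CRQ(R)=R+\Gamma(R)$.
The function $R'\mapsto\CRQ(R')-R'$ is concave by time sharing, and it equals $I(X;Y)$ for large $R'$. So it has a supporting line at $R$ of slope $\sigma>0$.
Put $\lambda=1/(1+\sigma)$. By Lemma~\ref{lem:coding}, every one-qubit protocol satisfies
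$$L+2q-\lambda T\ge\lambda\big(\sigma R-\Gamma(R)\big).$$
Classical protocols with $L\le R$ and $G\to\Gamma(R)$ approach equality, because $L-\lambda T=\lambda(\sigma L-G)$.
They have $T\ge G\to\Gamma(R)$, and $\Gamma(R)>0$ by concavity. This contradicts Lemma~\ref{lem:improve}.

For the first statement, put $\lambda=\Cc(\mu)=\inf L/T$ and $\varrho=\varrho(\mu)$.
We have $\lambda>0$. Indeed, $L=T$ on independent uniform inputs, and by concavity and full support, replacing these inputs by $\mu$ changes $L$ and $T$ by bounded factors.
Lemma~\ref{lem:two} gives $\lambda\le1-\varrho^2$, and it finishes the proof if equality holds.

So assume $\lambda<1-\varrho^2$. Near-optimal protocols may have $T\to0$, so we look for parts of them to which Lemma~\ref{lem:improve} applies.
Let $\mathcal K$ be the closed $\ell_1$-ball of a small radius $\delta$ around $\mu$.
On $\mathcal K$, relative entropy equals $(1+O(\delta))\chi^2/2$.
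Also, passing from one input to the other under a source $\nu$ contracts the $\chi^2$-divergence from the marginal by a factor of at most $\varrho(\nu)^2$, and $\varrho(\nu)$ is continuous in $\nu$.
So we can fix $\delta>0$ and $\kappa\in(0,1)$ such that every message whose prior and posteriors all lie in $\mathcal K$ satisfies
\begin{equation}\label{eq:local}
I(U;Z')\le(1-\lambda-\kappa)\,I(U;Z).
\end{equation}

Take a classical protocol with $T>0$ and $L-\lambda T\le\eps T$, where $\eps\le\kappa/2$.
We may assume that its posterior never leaves $\mathcal K$ without first hitting the boundary, by splitting messages as in~\cite{BGPW13}.
To see this, make all messages binary. A message then moves the posterior to one of the two ends of a segment.
The sender can first move it to the ends of the part of this segment inside $\mathcal K$, and from there to the original ends. The law of the final posterior does not change, so neither do $L$ and $T$.

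Stop the protocol when the posterior first hits the boundary, and let $p$ be the probability that it does.
Write $T=T_1+T_2$ for the contributions before and after stopping. By \eqref{eq:chain} and \eqref{eq:local},
$$\kappa T_1-T_2\le L-\lambda T\le\eps(T_1+T_2),$$
so $T_1\le4T_2/\kappa$.
Put $D=\ln(|\mathcal X||\mathcal Y|)$. Then $T_2\le pD$, so $0<T\le(1+4/\kappa)pD$.
Pinsker's inequality gives $T_1\ge p\delta^2/2$, and hence $T_2\ge2\tau p$ with $\tau=\kappa\delta^2/16$.

It follows that with probability at least $\tau p/D$, we stop at a posterior in $\mathcal K$ whose continuation has $T\ge\tau$.
Replace each such continuation using Lemma~\ref{lem:improve}. The result is a one-qubit protocol, with the stopped protocol as its first phase, and
$$L'+2q'-\lambda T'\le\eps(1+4/\kappa)pD-\gamma\tau p/D.$$
The constants $\kappa,\tau,\gamma$ do not depend on $\eps$, so the right side is negative for small $\eps$. By \eqref{eq:ratio}, $\Qc(\mu)<\lambda$.
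\end{proof}

\subsection{A large gap}

\begin{proof}[Proof of \cref{thm:gap}]
Let $X$ and $Y$ each consist of $N$ blocks of $\lceil N^{3/4}\rceil$ bits, and let $M$ be the number of values of a block.
Let $\nu_0$ be the uniform distribution, and let $\nu_i$ be uniform subject to $X_i=Y_i$. Put
$$\mu^{(N)}=\frac12\nu_0+\frac1{2N}\sum_{i=1}^N\nu_i.$$

For the quantum bound, the parties search for a block $i$ in which the first $\lceil3\log_2N\rceil$ bits agree, and verify it.
Distributed Grover search~\cite{BCW98} uses $O(\sqrt N\ln N)$ qubits and finds such a block, if there is one, with probability at least $1/2$.
The parties output $(i,X_i)$ and $(i,Y_i)$, or a failure symbol.
Alice's output has entropy $\Omega(N^{3/4})$, since the remaining bits of her blocks are uniform and independent of the search.
The outputs differ only after an accidental match, which has probability at most $N^{-2}$.
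Repeat this on many samples and correct the differences by Slepian--Wolf coding, at a cost of $O(1)$ per sample. Heavy outputs are treated as in Lemma~\ref{lem:coding}. This gives the bound on $\Qc$.

For the classical bound we use the cut-and-paste argument of~\cite{BJKS04}. Fix a protocol on one sample.
Let $P_{ab}$ be the law of its transcript when $(X_i,Y_i)=(a,b)$ and all other blocks are independent and uniform.
Put $d^2(P,P')=\sum_\pi\big(\sqrt{P(\pi)}-\sqrt{P'(\pi)}\big)^2$. The rectangle property gives $d^2(P_{aa},P_{bb})=d^2(P_{ab},P_{ba})$.
We always have $d^2(P,P')\le D(P\|P')$. If $P\le MP'$, then also $D(P\|P')\le(2+\ln M)\,d^2(P,P')$~\cite{YB98}.
Under $\nu_i$ we have $I(X;Y)=\ln M$ and $I(X;Y|\Pi)\ge H(X_i|\Pi)$. By the convexity of $d^2$ and the triangle inequality for $d$,
$$G(\nu_i)\le I(\Pi;X_i)_{\nu_i}\le(2+\ln M)\,\E_{a,b}\,d^2(P_{aa},P_{bb})\le4(2+\ln M)\,I(\Pi;X_iY_i)_{\nu_0}.$$
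Moreover,
$$\sum_iI(\Pi;X_iY_i)_{\nu_0}\le T(\nu_0)=L(\nu_0)\le2L(\mu^{(N)}).$$
Among sources with the same marginals, $S$ is convex and $T$ is concave, so $G=S-T$ is convex. Since $G(\nu_0)=0$, we get
$$G(\mu^{(N)})\le\frac{4(2+\ln M)}N\,L(\mu^{(N)}).$$
Now apply \cref{thm:classical}.
\end{proof}

\section{Correlated Bits and Isotropic States}\label{sec:bits}

Every classical protocol on $\mu_\rho$ satisfies $G\le\rho^2T$~\cite{LCV17,HLPS19}, so $\Cc(\mu_\rho)=1-\rho^2$.
Since $\varrho(\mu_\rho)=\rho$, Lemma~\ref{lem:two} already gives the feedback protocol announced in the introduction. We now bound what any quantum protocol can gain.

\begin{theorem}\label{thm:bits}
For every $\rho\in(0,1)$ we have $1-\rho\le\Qc(\mu_\rho)<1-\rho^2$. As $\rho\to0$,
$$\Qc(\mu_\rho)=1-\rho^2-(1+o(1))\frac{\rho^2}{\ln(1/\rho)}.$$
\end{theorem}

\subsection{The lower bound}

Consider a closed quantum protocol on one pair of bits. As in \eqref{eq:prior}, the subscript $0$ refers to independent uniform inputs.
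For $s,t\in[-1,1]$, run the protocol on superposed inputs:
$$\Psi^j_{s,t}=\sum_{x,y}\sqrt{\frac{1+sx}2\cdot\frac{1+ty}2}\;\ket x\ket y\,\psi^j_{xy}.$$
Alice holds $\ket x$ and Bob holds $\ket y$. Let $W_j(s,t)$ be the entanglement entropy of this state. Under $\mu_\rho$,
\begin{equation}\label{eq:W}
a_j=\E\,W_j(X,\rho X),\qquad b_j=\E\,W_j(\rho Y,Y).
\end{equation}
Let $\ell_z(s,t)$ be the probability that $K=z$. It is affine in each variable.
Let $\Ed$ be the average over the diamond $|s|+|t|\le1$, and put
$$J=\frac12\,\Ed\sum_z\frac{(\partial_s\ell_z+\partial_t\ell_z)^2}{\ell_z}.$$
The difference $J-L_0$ measures how much the output responds to the two inputs in the same direction.
The first lemma below says that this is costly. The second says that it is needed to beat classical protocols.

\begin{lemma}\label{lem:cross}
As $\eps\to0$, uniformly over all closed protocols,
$$V_0-L_0\ge\eps(J-L_0)-(1+o(1))\frac{\eps^2}{2\ln(1/\eps)}L_0.$$
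\end{lemma}

\begin{proof}
\textit{Step 1: projections.}
Fix $s,t\in(-1,1)$. Introduce all ancillas at the start and undo the local unitaries, which do not depend on $s,t$.
We are left with one vector $\Psi$ in one space $\mathcal H$, and only the division of $\mathcal H$ between the parties depends on $j$.
Let $\mathcal B_j$ be the algebra of Bob's operators after message $j$. It grows when Alice speaks and shrinks when Bob speaks.

Put $u=\partial_s\Psi$ and $v=\partial_t\Psi$. Fix $\theta\in(0,1)$ and write $\theta'=1-\theta$.
Let $\overline{\mathcal H}$ be the conjugate space, and let $P_j$ be the orthogonal projection of $\mathcal H\oplus\overline{\mathcal H}$ onto the subspace
$$\Big\{\big(\sqrt\theta\,O\Psi,\ \sqrt{\theta'}\,\overline{O^\dagger\Psi}\big):O\in\mathcal B_j\Big\}.$$
Then $D_j=\epsilon_j(P_j-P_{j-1})$ is a projection. Define
$$\xi=\Big(\frac u{\sqrt\theta},\frac{\bar u}{\sqrt{\theta'}}\Big),\qquad\zeta=\Big(\frac v{\sqrt{\theta'}},-\frac{\bar v}{\sqrt\theta}\Big).$$

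Fix $j$, pad the two sides to equal dimension, and choose Schmidt bases with $\Psi=\sum_i\sqrt{r_i}\ket{i,i}$.
The plane with basis $(\ket{i,l},0)$ and $(0,\overline{\ket{l,i}})$ contains the orthogonal vectors
$$g_{il}=\big(\sqrt{\theta r_i},\sqrt{\theta'r_l}\big),\qquad g'_{il}=\big(\sqrt{\theta'r_l},-\sqrt{\theta r_i}\big),$$
both of squared norm $n_{il}=\theta r_i+\theta'r_l$. The $g_{il}$ span the range of $P_j$. Put
$$\beta_{il}=\ip{g_{il}}\xi=\sqrt{r_i}\,u_{il}+\sqrt{r_l}\,\overline{u_{li}},\qquad\alpha_{il}=\ip{g'_{il}}\zeta=\sqrt{r_l}\,v_{il}+\sqrt{r_i}\,\overline{v_{li}}.$$
Up to transposition, $\beta$ is the $s$-derivative of Bob's reduced state and $\alpha$ is the $t$-derivative of Alice's.
The vector $u$ is obtained from $\Psi$ by an operator of Alice, and $v$ by an operator of Bob. So $u_{il}=0$ if $r_l=0$, and $v_{il}=0$ if $r_i=0$.
Hence only pairs with $r_i,r_l>0$ contribute below, and
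\begin{equation}\label{eq:norms}
\|P_j\xi\|^2=\sum_{i,l}\frac{|\beta_{il}|^2}{n_{il}},\qquad\|(I-P_j)\zeta\|^2=\sum_{i,l}\frac{|\alpha_{il}|^2}{n_{il}}.
\end{equation}

Put $\tau=4\theta\theta'$ and $w=(2\theta-1)/\sqrt\tau$. From $\theta n_{li}-\theta'n_{il}=(2\theta-1)r_l$ we get
$$\frac{\ip{g_{il}}\zeta}{n_{il}}+\frac{\overline{\ip{g_{li}}\zeta}}{n_{li}}=\frac{2w\sqrt{r_ir_l}\,\alpha_{il}}{n_{il}n_{li}}.$$
Write $h=h_{il}=(r_i+r_l)/(2\sqrt{r_ir_l})\ge1$, so that $n_{il}n_{li}=r_ir_l(1+\tau(h^2-1))$.
Pairing the terms $(i,l)$ and $(l,i)$ gives
\begin{align}
F_j:=\|P_j\xi\|^2+\|(I-P_j)\zeta\|^2&=\sum_{i,l}\frac2{r_i+r_l}\cdot\frac{h^2}{1+\tau(h^2-1)}\big(|\alpha_{il}|^2+|\beta_{il}|^2\big),\label{eq:F}\\
C_j:=2\operatorname{Re}\ip\xi{P_j\zeta}&=\sum_{i,l}\frac2{r_i+r_l}\cdot\frac{wh}{1+\tau(h^2-1)}\;2\operatorname{Re}\big(\overline{\beta_{il}}\,\alpha_{il}\big).\label{eq:C}
\end{align}

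\textit{Step 2: the cost bounds the length of a path.}
Bob's reduced state is affine in $s$, and Alice's is affine in $t$.
The Schmidt rank is constant on the open square, so $W_j$ is smooth there.
Since $\int_0^1d\theta/n_{il}=(\ln r_i-\ln r_l)/(r_i-r_l)$, the formula for the second derivative of the entropy and \eqref{eq:norms} give
$$-\partial_s^2W_j=\int_0^1\|P_j\xi\|^2d\theta,\qquad-\partial_t^2W_j=\int_0^1\|(I-P_j)\zeta\|^2d\theta.$$
For a smooth function $W$, integration in the coordinates $s+t$ and $s-t$ gives
$$W(0,1)+W(0,-1)-W(1,0)-W(-1,0)=\Ed\big[\partial_t^2W-\partial_s^2W\big].$$
Apply this to $\epsilon_j(W_j-W_{j-1})$ on slightly smaller diamonds, and let them grow. By \eqref{eq:V}, \eqref{eq:W} and monotone convergence,
\begin{equation}\label{eq:length}
V_0=\frac12\,\Ed\int_0^1\sum_j\big(\|D_j\xi\|^2+\|D_j\zeta\|^2\big)\,d\theta.
\end{equation}
The initial state is a product state, so $F_0=C_0=0$. At message $j$, the point $(F_j,C_j)\in\mathbb R^2$ moves by
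$$\epsilon_j\big(\|D_j\xi\|^2-\|D_j\zeta\|^2,\ 2\operatorname{Re}\ip{D_j\xi}{D_j\zeta}\big).$$
By Cauchy--Schwarz, this vector has length at most $\|D_j\xi\|^2+\|D_j\zeta\|^2$.
So the sum in \eqref{eq:length} is at least $F_m\cos\vartheta+C_m\sin\vartheta$ for any angle $\vartheta$.

\textit{Step 3: choosing the angle.}
Let $\sigma>0$ be small. For each $\theta$, take $\sin\vartheta=\sigma w$ if $|\sigma w|\le1/12$, and $\sin\vartheta=0$ otherwise, with $\cos\vartheta>0$. Define
$$A(h)=\int_0^1\frac{h^2\cos\vartheta}{1+\tau(h^2-1)}\,d\theta,\qquad B(h)=\int_0^1\frac{hw\sin\vartheta}{1+\tau(h^2-1)}\,d\theta\ge0.$$
We have $\tau=1/(1+w^2)$ and $d\theta=\frac12(1+w^2)^{-3/2}dw$. Therefore
$$B(1)=\sigma\Lambda,\qquad\Lambda=\int_0^{1/(12\sigma)}\frac{w^2\,dw}{(1+w^2)^{3/2}}=\ln(1/\sigma)+O(1).$$
The inequality $1-\cos\vartheta\le(\sin^2\vartheta+\sin^4\vartheta)/2$ gives $A(1)\ge1-\sigma^2(\Lambda+1)/2$.
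Choose $\sigma\to0$ so that $B(1)=\eps$. Then
\begin{equation}\label{eq:A1}
A(1)\ge1-(1+o(1))\frac{\eps^2}{2\ln(1/\eps)}.
\end{equation}
Put $\omega=\min\{1,h^2-1\}$. The denominator $1+\tau(h^2-1)$ lies between $\max\{1,\tau h^2\}$ and $h^2$, so
$$\frac{h^2}{1+\tau(h^2-1)}-1\ge\frac{(1-\tau)\omega}2,\qquad\frac h{1+\tau(h^2-1)}-1\le\frac\omega{\sqrt\tau}.$$
Moreover $\cos\vartheta\ge1/2$, $\int_0^1(1-\tau)\,d\theta=1/3$ and $\int_0^1\tau^{-1/2}w\sin\vartheta\,d\theta\le1/12$. Hence
$$A(h)-A(1)\ge\omega/12\ge B(h)-B(1).$$
So $A(h)-B(h)\ge A(1)-\eps>0$ for every $h$. Integrating \eqref{eq:F} and \eqref{eq:C} for the final state, we obtain
\begin{equation}\label{eq:final}
\int_0^1(F_m\cos\vartheta+C_m\sin\vartheta)\,d\theta\ge(A(1)-\eps)\sum_{i,l}\frac{2(|\alpha_{il}|^2+|\beta_{il}|^2)}{r_i+r_l}+\eps\sum_i\frac{(\alpha_{ii}+\beta_{ii})^2}{r_i}.
\end{equation}

\textit{Step 4: passing to the output.}
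Both parties hold $K$, so the final Schmidt bases can be chosen inside the blocks $K=z$.
Over such a block, $r_i$ sums to $\ell_z$ and $\alpha_{ii}+\beta_{ii}$ sums to $\partial_s\ell_z+\partial_t\ell_z$.
By Cauchy--Schwarz, $\frac12\Ed$ of the last sum in \eqref{eq:final} is at least $J$.

The quantity $\sum_{i,l}2|\beta_{il}|^2/(r_i+r_l)$ is the quantum Fisher information of Bob's state about $s$. It is at least the Fisher information of any measurement outcome~\cite{BC94}.
Measuring $y$ and $K$ shows that it is at least
$$\sum_y\frac{1+ty}2\,\partial_s^2\sum_z\eta\big(\ell_z(s,y)\big).$$
On the diamond, $s$ has density $1-|s|$ and $t$ has conditional mean $0$. For a convex function $\phi$,
\begin{equation}\label{eq:green}
\frac12\int_{-1}^1(1-|s|)\phi''(s)\,ds=\frac{\phi(1)+\phi(-1)}2-\phi(0).
\end{equation}
So $\frac12\Ed$ of this Fisher information is $I(K;X|Y)$ under $\mu_0$. The same argument applies to $\alpha$.
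Thus $V_0\ge(A(1)-\eps)L_0+\eps J$, and \eqref{eq:A1} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $0<\rho\le1/30$. For every channel from $(X,Y)$ to $K$, the value of $G$ under $\mu_\rho$ satisfies
$$G\le\rho(J-L_0)+\frac{\rho^2}{1-\rho}L_0.$$
\end{lemma}

\begin{proof}
Each of $G$, $J$ and $L_0$ is a sum over $z$ of an expression that is homogeneous of degree one in $\ell_z$.
So it suffices to treat the contribution of a single outcome, normalized as
$$\ell(s,t)=1+as+bt+dst=f(s)g(t)+\Delta st,$$
where $f=1+as$, $g=1+bt$ and $\Delta=d-ab$. We keep the names $G,J,L_0$ for these contributions.

Let $\mathcal I$ be the mutual information of the distribution $\ell(x,y)/4$, and put $M=\max\{a^2,b^2\}$.
Then $L_0=\varphi(a)+\varphi(b)+2\mathcal I$.
Under this distribution, the mean of $y$ given $x$ is $b+\Delta x/(1+ax)$, and symmetrically. So Pinsker's inequality gives
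\begin{equation}\label{eq:pinsker}
\Delta^2\le2\mathcal I(1-M).
\end{equation}
If $M=1$, then $\Delta=0$, and the terms containing $\Delta$ below are omitted.

We first bound $J$. For any $p$ we have $(\ell')^2/\ell\ge2p\ell'-p^2\ell$. Use this with $\ell'=\partial_s\ell+\partial_t\ell$ and $p=a/f+b/g$.
By \eqref{eq:green}, $\frac12\Ed[2(a/f)\partial_s\ell-(a/f)^2\ell]=\varphi(a)$, and likewise for $b$. The mixed terms are twice
$$\frac af\,\partial_t\ell+\frac bg\,\partial_s\ell-\frac{ab}{fg}\,\ell=ab+\Delta\Big(1-\frac1{fg}\Big).$$
With $\kappa=\Ed[1/(fg)]-1$, it follows that
\begin{equation}\label{eq:J}
J-L_0\ge ab-\Delta\kappa-2\mathcal I.
\end{equation}
Averaging over the signs of $s$ and $t$ shows that $1+\kappa=\Ed[(1-a^2s^2)^{-1}(1-b^2t^2)^{-1}]$.
The variable $r=(|s|+|t|)^2$ is uniform on $[0,1]$. Given $r$, the quantity $s^2+t^2$ is at most $r$ and has mean $2r/3$. By Cauchy--Schwarz,
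$$0\le\kappa\le\frac{2M}3\int_0^1\frac{r\,dr}{1-Mr}\le\frac{2M}{3\sqrt{3(1-M)}}.$$
Together with \eqref{eq:pinsker}, this gives
\begin{equation}\label{eq:amgm}
\rho|\Delta|\kappa\le\rho M\sqrt{8\mathcal I/27}\le\frac89\mathcal I+\frac{\rho^2M^2}{12}.
\end{equation}

Next we expand $G$ in $\rho$. With $x$ and $y$ independent and uniform,
$$G(\rho)=\E\,\eta\big(\ell(x,\rho x)\big)+\E\,\eta\big(\ell(\rho y,y)\big)-\eta(1+\rho d)-\E\big[(1+\rho xy)\,\eta(\ell(x,y))\big].$$
Thus $G(0)=-\mathcal I$ and $G'(0)=d-\E[xy\,\ell\ln(\ell/fg)]$.
The function $\ell\ln(\ell/fg)-\ell+fg$ is nonnegative with mean $\mathcal I$, and $\E[xy(\ell-fg)]=\Delta$. So $G'(0)\le ab+\mathcal I$.

For the second derivative, note that $\ell(x,\rho x)=1+ax+\rho(bx+d)$. Here $|bx+d|\le1+ax$ and $bx+d=bx(1+ax)+\Delta$. So on $[0,\rho]$,
$$G''\le\frac1{1-\rho}\Big(a^2+b^2+\frac{\Delta^2}{1-a^2}+\frac{\Delta^2}{1-b^2}\Big)\le\frac{a^2+b^2+4\mathcal I}{1-\rho}.$$
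Combining Taylor's theorem with \eqref{eq:J} and \eqref{eq:amgm},
$$G-\rho(J-L_0)\le-\Big(\frac19-3\rho-\frac{2\rho^2}{1-\rho}\Big)\mathcal I+\frac{\rho^2}{1-\rho}\Big(\frac{a^2+b^2}2+\frac{M^2}{12}\Big).$$
The first bracket is positive for $\rho\le1/30$. The second is at most $\varphi(a)+\varphi(b)\le L_0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in \cref{thm:bits}]
The entropic form of hypercontractivity~\cite{Bon70,Nai14} states that $S\le(1+\rho)T$ for every random variable that is jointly distributed with $n$ samples of $\mu_\rho$.
So $G\le\rho H(K)$, and \eqref{eq:qic} gives $\Qc(\mu_\rho)\ge1-\rho$.

Now let $\rho\to0$, and consider first a closed protocol on one sample.
Apply \eqref{eq:prior}, Lemma~\ref{lem:cross} with $\eps=2\rho/(1-\rho)$, and Lemma~\ref{lem:gain}. The terms $J-L_0$ cancel:
$$S-V=2G-(V-L)\le\Big(\frac{2\rho^2}{1-\rho}+(2+o(1))\frac{\rho^2}{\ln(1/\rho)}\Big)L_0.$$
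Since $L_0\le V/(1-\rho)$, we obtain, uniformly over protocols,
\begin{equation}\label{eq:SV}
S\le(1+2\gamma_\rho)V,\qquad\gamma_\rho=\rho^2+(1+o(1))\frac{\rho^2}{\ln(1/\rho)}.
\end{equation}

We extend \eqref{eq:SV} to $n$ samples by the direct sum argument of~\cite{Tou15}.
Define $W_j$ as before, with one pair of parameters for each coordinate, so that \eqref{eq:W} still holds.
For $i\in[n]$ and a value of $(X^{<i},Y^{>i})$, define a closed protocol on one sample, whose input is placed in position $i$.
In each position $l<i$, Alice's bit is fixed to $X_l$, and Bob prepares his bit in the superposition with parameter $\rho X_l$.
In each position $l>i$, Bob's bit is fixed to $Y_l$, and Alice prepares hers with parameter $\rho Y_l$.
The initial state is again a product state.

By \eqref{eq:W}, the value of $b_j-a_j$ for this protocol is the mean decrease in $W_j$ when the parameters of coordinate $i$ are switched from $(\rho Y_i,Y_i)$ to $(X_i,\rho X_i)$.
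After averaging over $(X^{<i},Y^{>i})$, these differences telescope in $i$. So the averaged values of $V$ sum to the value of $V$ for the original protocol.
As in the proof of \cref{thm:classical}, the averaged values of $S$ sum to at least the original $S$.
Hence \eqref{eq:SV} holds for every $n$.

Finally, \eqref{eq:SV} gives $S-V\le2\gamma_\rho S\le2\gamma_\rho(1+\rho)H(K)$. By \eqref{eq:qic}, $\Qc(\mu_\rho)\ge1-(1+\rho)\gamma_\rho$, which is the claimed bound.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of the upper bounds in \cref{thm:bits}]
The strict inequality is Lemma~\ref{lem:two}.
For the asymptotic bound, use the protocol of \cref{sec:two} with $f(x)=x$ and $g(y)=y$. Put
$$\Lambda=\ln(1/\rho),\qquad\alpha=1/\Lambda,\qquad\beta=\rho/\Lambda^2.$$
The bias in \eqref{eq:two} is exactly $ax+by$, with $a=\sin\alpha\cos\beta$ and $b=\cos\alpha\sin\beta$. So $b/a=(1+o(1))\rho/\Lambda$, and
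\begin{align*}
q&=h_2\big(\sin^2(\beta/2)\big)=(1+o(1))\,b^2\Lambda/2,\\
G&=I(U;Y)-I(U;Y|X)\ge(\rho a+b)^2/2-O(b^2),\\
T+q&\le\varphi(a+b)+q=\big(1+O(\Lambda^{-2})\big)\,a^2/2.
\end{align*}
Therefore
$$\frac{G-q}{T+q}\ge\rho^2+\frac{2\rho^2}\Lambda-\frac{\rho^2}\Lambda-o\Big(\frac{\rho^2}\Lambda\Big),$$
and \eqref{eq:ratio} completes the proof.
\end{proof}

We now return to the setting of~\cite{DY23}. Let $\Phi_\rho=\rho\Phi+(1-\rho)I/4$, where $\Phi$ is an EPR pair.
Define $\Qc(\Phi_\rho)$ as before, with copies of $\Phi_\rho$ in place of samples.

\begin{cor}
For every $\rho\in(0,1)$, with $H(\Phi_\rho)$ measured in bits,
$$\Qc(\Phi_\rho)<\frac{1-\rho^2}{\max\{1,2-H(\Phi_\rho)\}}.$$
As $\rho\to0$, we have $\Qc(\Phi_\rho)\ge1-(9+o(1))\rho^2$.
\end{cor}

\begin{proof}
Measuring $\Phi_\rho$ in the computational basis gives $\mu_\rho$.
Run the protocol of Lemma~\ref{lem:two}. Using fresh copies of $\Phi_\rho$, Alice can send her classical message at $\max\{1,2-H(\Phi_\rho)\}$ bits per qubit~\cite{Hir01,Bow01}, as in~\cite{DY23}.
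For small $\delta$, the saving $\Omega_\rho(\sqrt{\delta/\ln(1/\delta)})$ exceeds the cost $\delta$ of Bob's message.

For the lower bound, let $\rho<1/3$, and take three samples of $\mu_{3\rho}$.
Alice prepares the qubit with Bloch vector $(x_1,x_2,x_3)/\sqrt3$, and Bob prepares the one with Bloch vector $(y_1,-y_2,y_3)/\sqrt3$.
Their joint state is $\Phi_\rho$. So $\Qc(\Phi_\rho)\ge\Qc(\mu_{3\rho})$, and \cref{thm:bits} applies.
\end{proof}

\begin{remark}\label{rem:oneway}
Both directions of communication are needed for the advantage.
Suppose that the shared resource is classical or separable, and that Alice sends a single quantum message $Q$ of length $c$. Let $B$ be Bob's share.
Given $K$, the state of $QB$ is separable, so $H(Q|BK)\ge0$ and $I(K;Q|B)\le c$. Hence $H(K|B)\le c+o(k)$.
Compressing $K$ over many repetitions~\cite{SW73,DW03} gives a one-way classical protocol of the same rate.
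For $\rho\le1/3$, the classical lower bound of~\cite{DY23} therefore shows that the one-way quantum cost of $\Phi_\rho$ is $1-\rho^2$. For $0<\rho\le1/3$ the two-way cost is strictly smaller.
\end{remark}

\section{Discussion}

The value of $\Qc(\mu_\rho)$ for fixed $\rho$ remains open.
In particular, we do not know whether $\Qc(\mu_\rho)/(1-\rho^2)$ stays bounded away from $1$ as $\rho\to1$.
The protocols behind \cref{thm:main,thm:bits} are built from messages that are pure states given the inputs. For weak correlation nothing more is needed, but for strong correlation it may help to build up entanglement during the protocol.

Full support is used in Lemma~\ref{lem:improve} to keep the conditional expectations away from zero.
Some condition on the support is needed, since $\Cc(\mu)=\Qc(\mu)=0$ when $X=Y$. It would be interesting to classify the sources with zeros that admit a quantum advantage.

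Finally, Step 3 of Lemma~\ref{lem:improve} is not specific to CR. It moves the law of a transcript at first order, out of the set that classical protocols can reach, at an almost second-order price.
Distributed lossy compression and hypothesis testing are governed by similar Markov constraints, and the same method may give a quantum advantage there.

\end{document}
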